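\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\RKO}{\mathcal{R}_{\mathrm{KO}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\relu}{ReLU}

\title{The Break-Even Sample Size of Known Operator Learning\\ in Sparse-View Computed Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many training images a fully connected network needs to overtake a filtered backprojection network that has the imaging operator built in. The setting is noise-free parallel-beam computed tomography with $V$ views and $B\ge V$ detector bins. For stationary random-ellipse images, we prove that the fully connected network, trained by ridge regression on $N$ images, has risk of order $N^{-1/2}+V^{-1}$. No algorithm trains it at a better rate without knowing the operator. The operator-aware network has risk of order $\min\{1,\log(eB/V)/V\}$ at its best bounded weights. Once $V$ and $B/V$ are large, the fully connected network therefore overtakes it at $N\asymp 1+V^2/\log^2(B/V)$. This number falls as the detector is refined, although the parameter ratio of the two networks grows as $B^2$. We obtain the corresponding laws for power spectra $|\xi|^{-\beta}$ with $2<\beta<4$ and find a phase transition at $\beta=3$, the exponent of images with sharp edges. Upper and lower bounds match up to constants and include the final ReLU.
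\end{abstract}

\section{Introduction}

Known operator learning keeps the analytically known steps of a computation fixed inside a network and trains only the rest \cite{Maier2019}. Its standard example comes from computed tomography (CT), where filtered backprojection (FBP) becomes a network with one trainable weight per ray \cite{Wuerfl2018}. One reason to build such a network is to save training data.

Maier, Hasan, Conrad, and P\'erez Toro \cite{Maier2026} describe this saving with a risk estimator of the form $\mathrm{floor}+\sigma\log N/N$, where $\sigma$ is proportional to the number of trained parameters. They compare the operator-aware (KO) network with a fully connected (FC) network that learns one dense reconstruction matrix. Two of their measurements are hard to explain by counting parameters. The fitted slope of the FC network grows by less than a factor of $1.5$ while its parameter count grows by a factor of about $3\cdot10^5$. In one sweep, moreover, an FC network with $1.26\cdot10^8$ weights has overtaken the KO network after only $2{,}048$ images.

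In this paper, we ask \emph{how many training images the known operator is worth}: at what sample size does the FC network overtake the KO network? Comparing two upper bounds cannot answer this. We need the FC learning curve and the KO floor from both sides. For ellipse images we also cannot lose logarithms, because the two floors turn out to differ by just a logarithm.

\paragraph{Contributions.}
We prove three results and apply them.
\begin{enumerate}
\item We determine the order of the FC learning curve at every sample size, and we show that ridge regression is rate optimal among all algorithms that are not told the operator.
\item We determine the order of the KO floor. Training the ray weights within a fixed bound improves on the better of untrained FBP and the zero output by at most a constant factor.
\item We deduce the break-even sample size, which is governed by the number of views and the roughness of the images.
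\item We apply the results to random-ellipse images, where the $\log N/N$ calibration can underestimate the sample budget almost quadratically.
\end{enumerate}

\section{Related Work}

The closest work is \cite{Maier2026}, which poses the comparison and fits the constants of an assumed per-layer bound. For Gaussian inverse problems with $m$ measurements, Holler \cite{Holler} shows that least squares has relative excess risk $m/(N-m-1)$. Patel and Soltanalian \cite{Patel} use the same formula to show that a dense learner never quite reaches the Wiener solver. The formula requires $N>m+1$. Here $m=VB$, and the break-even point lies far below it. Aspri, Korolev, and Scherzer \cite{Aspri} invert operators such as the Radon transform from training pairs alone and give conditions for convergence. Rates for learning linear operators from noisy outputs are known for operators that are diagonal in a known basis \cite{deHoop} and for Sobolev operator-norm losses \cite{Chen}.

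The exponent of our FC learning curve is the one suggested by Gaussian-design scaling laws for noiseless regression \cite{Cui,Atanasov}. Ellipse images are not Gaussian, and the usual leverage argument for non-Gaussian features costs a logarithm \cite{Bach}. We avoid it by counting badly sampled directions at every scale, using the matrix inequality of Tropp \cite{Tropp} and the trace device of Minsker \cite{Minsker}. The reduction from rotation invariance to low rank follows an idea from \cite{Ng,Warmuth}.

On the tomography side, it is classical that $V$ views resolve frequencies up to order $V$ and that finer detail can be invisible \cite{Logan,Natterer}. Streaks caused by too few views are equally familiar \cite{Joseph}. Sobolev error bounds for FBP are proved in \cite{Rieder,RiederSchneck,Beckmann}, and our Lemma~\ref{lem:band} is a bound of that type. Data-driven filters are studied in \cite{Fathi}. We know of no earlier lower bound on the streak error that holds uniformly over learned ray weights and through a ReLU, and of no earlier determination of the break-even point.

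\section{Known Operator and Fully Connected Networks}
\label{sec:setup}

Let $D_r$ be the centered disc of radius $r$ and $D=D_1$. Images are functions in $L^2(D)$. We use $V$ directions $\theta_j=(\cos(\pi j/V),\sin(\pi j/V))$, $0\le j<V$, and divide $[-1,1)$ into $B$ bins $I_k$ with width $h=2/B$ and centers $s_k$. Throughout, $2\le V\le B$. The projections and the data of an image $g$ are
\[
P_jg(s)=\int g(s\theta_j+t\theta_j^\perp)\,dt,\qquad (\A g)_{jk}=\frac1h\int_{I_k}P_jg(s)\,ds .
\]
The data space carries the norm $\|x\|^2=\frac{\pi h}{V}\sum_{j,k}x_{jk}^2$, and transposes denote adjoints. Thus $\A^\top x(z)=\frac\pi V\sum_j x_{j,k(j,z)}$ is the backprojection, where $I_{k(j,z)}$ contains $z\cdot\theta_j$. The filter $\K$ convolves each zero-padded view with the Shepp--Logan kernel \cite{Shepp}
\[
K_n=\frac{2}{\pi^2h(1-4n^2)},\qquad \sum_{n\in\mathbb Z} K_ne^{-inh\omega}=\frac{|\sin(h\omega/2)|}{\pi h}.
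\]
The two architectures of \cite{Maier2026} are
\[
\hat y_{\mathrm{KO}}=\relu(\A^\top\K\W x),\qquad \hat y_{\mathrm{FC}}=\relu(\M x).
\]
Here $\W$ is diagonal with entries $w_{jk}$, and $\M$ is any linear map from data to images. For a random image $y$ and a fixed weight bound $\ell\ge1$, define
\[
\risk(\M)=\E\|\relu(\M\A y)-y\|^2,\qquad
\RKO=\inf_{\max|w_{jk}|\le\ell}\risk(\A^\top\K\W).
\]
The floor $\RKO$ grants the KO network unlimited data and perfect optimization.

We model an image as a body containing random bright and dark structures. Write $\hat g(\xi)=\int g(z)e^{-iz\cdot\xi}dz$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

\begin{assumption}[Power-law images]
\label{ass:image}
We have $y=\chi\cdot(1+U)$. The window $\chi\in C_c^\infty(D)$ satisfies $0\le\chi\le1$ and equals $1$ on $D_{1/2}$. The measurable random field $U$ on $\mathbb R^2$ is strictly stationary, satisfies $|U|\le1/2$, and has the same law as $-U$. Its covariance function is continuous and has Fourier transform $S(\xi)\asymp\langle\xi\rangle^{-\beta}$, where $2<\beta<4$.
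\end{assumption}

\begin{assumption}[Moments of increments]
\label{ass:mom}
Let $\gamma=\beta/2-1$. For every $q\ge1$ there is a $C_q$ such that $(\E\|U(\cdot+v)-U\|_{L^2(D)}^q)^{1/q}\le C_q|v|^\gamma$ for all $v\in\mathbb R^2$.
\end{assumption}

The case $q=2$ of Assumption~\ref{ass:mom} follows from Assumption~\ref{ass:image}. Section~\ref{sec:ct} gives examples for every $\beta$.

\paragraph{Notational note.}
Constants in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ may depend on the image model and on $\ell$. They never depend on $N$, $V$, or $B$. We write $H^s$ for the Sobolev space $H^s(\mathbb R^2)$ and $\sinc u=\sin u/u$.

\section{The Break-Even Sample Size}
\label{sec:theory}

We begin with the FC network. Given independent images $y_1,\dots,y_N$ and data $x_i=\A y_i$, ridge regression returns
\begin{equation}
\widehat\M_\mu=\Bigl(\frac1N\sum_i y_ix_i^\top\Bigr)(\widehat\Sigma+\mu)^{-1},\qquad \widehat\Sigma=\frac1N\sum_ix_ix_i^\top .
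\label{eq:ridge}
\end{equation}
This is the training rule used in \cite{Maier2026}.

To compare it with other rules, we must say what it means not to know the operator. We let an unknown orthogonal matrix $O$ act on the data. A \emph{training algorithm} is any measurable, possibly randomized rule that receives the pairs $(Ox_i,y_i)$ and returns a linear map $\widehat\M$. Its risk is $\E\risk(\widehat\M O)$. The algorithm may know $\A$ and the law of the images. For ridge regression, and for gradient descent started at zero, the risk does not depend on $O$.

\begin{theorem}[Fully connected learning curve]
\label{thm:fc}
Under Assumptions~\ref{ass:image} and~\ref{ass:mom}, the following hold for every $N\ge1$.
\begin{enumerate}
\item[(a)] With $\mu=\min\{\sqrt N,V\}^{-1-\beta}$,
\[
\E\risk(\widehat\M_\mu)\asymp N^{1-\beta/2}+V^{2-\beta}.
\]
\item[(b)] The best dense matrix has $\inf_{\M}\risk(\M)\asymp V^{2-\beta}$.
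\item[(c)] Every training algorithm has $\sup_O\E\risk(\widehat\M O)\gtrsim N^{1-\beta/2}+V^{2-\beta}$.
\end{enumerate}
\end{theorem}

With $N$ images, the network learns about $N$ spatial frequencies, namely those with $|\xi|\lesssim\sqrt N$, until it reaches the limit set by the views. The number of detector bins does not enter. The proof is in Appendix~\ref{app:fc}.

\begin{theorem}[Operator-aware floor]
\label{thm:ko}
Under Assumptions~\ref{ass:image} and~\ref{ass:mom}, $\RKO\asymp\min\{1,\Phi\}$, where
\[
\Phi=\begin{cases}
B^{3-\beta}/V & 2<\beta<3,\\
\log(eB/V)/V & \beta=3,\\
V^{2-\beta} & 3<\beta<4.
\end{cases}
\]
This order is attained without training, by $\W=I$ if $\Phi\le1$ and by $\W=0$ otherwise.
\end{theorem}

An equivalent expression is
\begin{equation}
\Phi\asymp V^{2-\beta}+\frac1V\int_V^B\omega^{2-\beta}\,d\omega .
\label{eq:phi}
\end{equation}
The first term is the detail that $V$ views miss. The second is the energy of the streaks that the filter produces from frequencies between $V$ and $B$. The main difficulty is to show that the $VB$ weights cannot remove these streaks, even if they oscillate from bin to bin and exploit the ReLU. Appendix~\ref{app:ko} does so by testing the network on thin needles that point toward an output location.

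\begin{corollary}[Break-even sample size]
\label{cor:even}
Let $2<\beta\le3$ and set
\[
N_*=\begin{cases}
\max\{1,\;V/B^{3-\beta}\}^{2/(\beta-2)} & \beta<3,\\
\max\{1,\;V/\log(eB/V)\}^{2} & \beta=3 .
\end{cases}
\]
There are constants $c,C>0$ such that the following hold whenever $V\ge C$ and $B\ge CV$. If $N\le cN_*$, every training algorithm has $\sup_O\E\risk(\widehat\M O)\ge2\RKO$. If $N\ge CN_*$, ridge regression as in Theorem~\ref{thm:fc} has $\E\risk(\widehat\M_\mu)\le\RKO/2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:ko} gives $\RKO\asymp N_*^{1-\beta/2}$. The ratio $V^{2-\beta}/\min\{1,\Phi\}$ tends to zero as $\min\{V,B/V\}\to\infty$. Both claims now follow from Theorem~\ref{thm:fc}.
\end{proof}

If $\beta>3$, or if $B/V$ stays bounded, both floors have order $V^{2-\beta}$. The FC network then needs $N\gtrsim V^2$ images to match the KO network, and $V^2$ images bring it within a constant factor.

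\paragraph{Removing the excess floor.}
The excess in Theorem~\ref{thm:ko} comes from the fixed filter. Appendix~\ref{app:aux} constructs an untrained, band-limited FBP $\M_V$, cut off at frequency $V/2$, with $\risk(\M_V)\lesssim V^{2-\beta}$. Matching it takes $N\gtrsim V^2$ images for every $\beta$ and $B$. For rough images and fine detectors, this classical choice of bandwidth achieves an order of risk that no bounded choice of the $VB$ ray weights can reach.

\section{Random-Ellipse Application}
\label{sec:ct}

The phantoms of \cite{Maier2026} contain one to four random ellipses. We use a stationary version with contrasts of both signs. Independently in each cell of the unit square grid, draw a uniform number of ellipses from $\{1,2,3,4\}$. Each has a uniform center in the cell, a uniform orientation, and semi-axes uniform in $[0.08,0.4]$. Its amplitude is uniform in $[0.2,1]$, divided by $32$, and multiplied by a fair random sign. All choices are independent. Let $U$ be the sum of these weighted indicator functions, translated by an independent uniform vector in $[0,1]^2$.

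\begin{proposition}[Image models]
\label{prop:models}
The ellipse field satisfies Assumptions~\ref{ass:image} and~\ref{ass:mom} with $\beta=3$. For every $\beta\in(2,4)$, the assumptions also hold for $U=\frac12\sin\zeta$, where $\zeta$ is a centered stationary Gaussian field with spectral density $\langle\xi\rangle^{-\beta}$.
\end{proposition}

Appendix~\ref{app:models} contains the proof. Ellipse images thus lie exactly at the transition, with
\begin{equation}
\E\risk(\widehat\M_\mu)\asymp\frac1{\sqrt N}+\frac1V,\qquad
\RKO\asymp\min\Bigl\{1,\frac{\log(eB/V)}V\Bigr\}.
\label{eq:ellipse}
\end{equation}

\paragraph{Consequence for sample budgets.}
The calibration in \cite{Maier2026} takes the smallest observed error as $\mathrm{floor}$. It then fits $\sigma$ by least squares, without intercept, to the remaining error as a function of $\log N/N$. Apply it to the expected risks in Eq.~\eqref{eq:ellipse} on a geometric grid from $4$ to $N_0\le V^2$. We get $\mathrm{floor}\asymp N_0^{-1/2}$, which only records where the pilot study stopped. We also get $\sigma=O(1)$, because the risks are bounded and $\log N/N$ is summable along the grid.

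For the target $\varepsilon=2\,\mathrm{floor}$ and large $N_0$, the fitted curve therefore asks for $O(\varepsilon^{-1}\log\varepsilon^{-1})$ images. Theorem~\ref{thm:fc} shows that order $\varepsilon^{-2}$ are necessary. This is a limitation of the calibration. It does not contradict the theorem of \cite{Maier2026}, which takes valid per-layer constants as a hypothesis.

\section{Comparison with the Published Experiments}

We ran no new experiments. The constants in Table~2 of \cite{Maier2026} do, however, allow a check of the exponent with no free parameter. If the FC error is exactly $cN^{-1/2}$, their calibration returns
\begin{equation}
\frac{\sigma}{\mathrm{floor}}=\frac{\sum_N\bigl(\sqrt{N_0/N}-1\bigr)\log N/N}{\sum_N(\log N/N)^2},
\label{eq:check}
\end{equation}
whatever $c$ is. The sums run over their grid of sample sizes, and we assume natural logarithms.

\begin{table}[h]
\centering
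\caption{The ratio $\sigma_{\mathrm{FC}}/\mathrm{floor}_{\mathrm{FC}}$. The CPU grid is $\{4,8,16,32,64\}$ and the GPU grid is $\{4,16,64,256,1024,2048\}$.}
\label{tab:check}
\medskip
\begin{tabular}{lccccc}
\toprule
& \multicolumn{3}{c}{CPU sweeps} & \multicolumn{2}{c}{GPU sweeps}\\
Detector bins $B$ & 8 & 16 & 32 & 128 & 256\\
\midrule
Computed from \cite{Maier2026} & 11.8 & 9.32 & 7.57 & 41.8 & 61.0\\
Eq.~\eqref{eq:check} & 7.42 & 7.42 & 7.42 & 62.2 & 62.2\\
\bottomrule
\end{tabular}
\end{table}

At the finest resolution of each group, the two rows of Table~\ref{tab:check} agree to about $2\%$. The coarser sweeps agree less well. This is only a consistency check, since those phantoms are pixelated, have positive amplitudes, and do not satisfy Assumption~\ref{ass:image}. The sweeps also do not test the dependence on $B/V$ in Theorem~\ref{thm:ko}. All have $B/V<3$, where constants dominate: the two GPU floors of the KO network differ by a factor of $3.2$, and the two values of $\Phi$ by $1.3$.

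\section{Discussion}

Neither side of the comparison is governed by its parameter count. The FC network pays for the number of image directions it has to see. The KO network pays for the mismatch between its filter bandwidth and the number of views. Refining the detector leaves the order of the first cost unchanged and, for $\beta\le3$, raises the second. This is why the break-even sample size falls while the dense matrix grows.

The analysis has four limitations. First, the data are noise-free and parallel-beam, and the output is a function rather than a pixel array. Second, the images are stationary inside a window and have symmetric contrast. Symmetry is how we pass lower bounds through the ReLU, so the exact generator of \cite{Maier2026} is not covered. Third, the streak lower bound depends on $\ell$ and does not cover weights that grow with the resolution. Fourth, we determine orders and not leading constants. For $\beta>3$ or bounded $B/V$, we therefore do not decide whether the FC network strictly overtakes the KO network at a multiple of $V^2$ images.

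\section{Conclusion}

We have matched upper and lower risk bounds for both CT networks of \cite{Maier2026} on power-law images. For random ellipses in the sparse-view regime, the FBP network is worth order $1+V^2/\log^2(B/V)$ training images. For rougher images its worth falls polynomially with the detector resolution. Matching the filter to the number of views restores it to order $V^2$. Measurement noise and limited-angle geometries are the natural next cases.

\section*{Broader Impact}

These results may help in planning training sets and in choosing which layer of a reconstruction network to train. They concern mean squared error on idealized images and make no claim about diagnostic quality.

\appendix

\section{Derivation of the Reconstruction Bounds}
\label{app:aux}

This appendix collects the estimates shared by both theorems. Fix $\chi_1\in C_c^\infty(D_2)$ with $\chi_1=1$ on $D$. We use the Fourier slice identity $\widehat{P_jg}(\omega)=\hat g(\omega\theta_j)$ and set $\Lambda(\omega)=\min\{\langle\omega\rangle,V\}$.

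\begin{lemma}[Sampling on $V$ lines]
\label{lem:lines}
For $g\in L^2$ supported in $\overline D$, for $-1/2\le s\le2$, and for $q_j\in L^2(\mathbb R)$,
\begin{gather}
\frac1V\sum_j\int\Lambda(\omega)\langle\omega\rangle^{2s}|\hat g(\omega\theta_j)|^2d\omega\lesssim\|g\|_{H^s}^2,\label{eq:trace}\\
\Bigl\|\frac\pi V\sum_jq_j(z\cdot\theta_j)\Bigr\|_{L^2(D)}^2\lesssim\frac1V\sum_j\int\frac{|\hat q_j(\omega)|^2}{\Lambda(\omega)}\,d\omega,\label{eq:dual}\\
\|\A g\|^2\lesssim\|g\|_{H^{-1/2}}^2+V^{-1}\|g\|^2.\label{eq:A}
\end{gather}
\end{lemma}

\begin{proof}
Put the measure $V^{-1}\Lambda(\omega)\,d\omega$ on each line $\mathbb R\theta_j$, and call the sum $m$. A unit disc centered at $\xi$ meets $O(1+V/\langle\xi\rangle)$ lines, so it has bounded $m$-measure. From $g=\chi_1g$ and Cauchy--Schwarz we get $|\hat g|^2\lesssim|\hat g|^2*|\hat\chi_1|$. The rapid decay of $\hat\chi_1$ gives $\int\langle\xi\rangle^{2s}|\hat\chi_1(\xi-\xi')|\,dm(\xi)\lesssim\langle\xi'\rangle^{2s}$. Together these prove Eq.~\eqref{eq:trace}. Eq.~\eqref{eq:dual} is the dual of the case $s=0$. Finally, $\|\A g\|^2\le\frac\pi V\sum_j\|P_jg\|^2$ and $1\le\Lambda(\omega)(\langle\omega\rangle^{-1}+V^{-1})$, which gives Eq.~\eqref{eq:A}.
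\end{proof}

\paragraph{Detector sampling.}
For data $x$, let $\hat x_j(\omega)=h\sum_kx_{jk}e^{-i\omega s_k}$. Its modulus has period $\pi B$. Let $x=\A g$, $|\omega|\le\pi B/2$, and $\omega_n=\omega+\pi Bn$. Poisson summation gives, for almost every $\omega$,
\[
\hat x_j(\omega)=\sum_{n\in\mathbb Z}e^{i\pi Bns_0}\sinc(\omega_n/B)\,\hat g(\omega_n\theta_j).
\]
For $n\ne0$ we have $|\sinc(\omega_n/B)|\le|\omega|/|\omega_n|\le1/|n|$. By Cauchy--Schwarz,
\begin{equation}
|\hat x_j(\omega)-\hat g(\omega\theta_j)|^2\lesssim(\omega/B)^4|\hat g(\omega\theta_j)|^2+\sum_{n\ne0}|\hat g(\omega_n\theta_j)|^2 .
\label{eq:alias}
\end{equation}
For $1\le r\le V$, define the band-limited FBP
\begin{equation}
\M_rx(z)=\frac\pi V\sum_jq_j(z\cdot\theta_j),\qquad \hat q_j(\omega)=\frac{|\omega|}{2\pi}\,\mathbf 1_{\{|\omega|\le r/2\}}\,\hat x_j(\omega).
\label{eq:Mr}
\end{equation}

\begin{lemma}[Band-limited FBP]
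\label{lem:band}
We have $\|\M_r\|^2\lesssim r$. For $0\le s\le2$ and $g\in H^s$ supported in $\overline D$, we have $\|g-\M_r\A g\|\lesssim r^{-s}\|g\|_{H^s}$.
\end{lemma}

\begin{proof}
For $|\omega|\le V$ we have $\omega^2/\Lambda(\omega)\le|\omega|$. The first claim follows from Eq.~\eqref{eq:dual} and Parseval's identity.

For the second, replace $\hat x_j(\omega)$ by $\hat g(\omega\theta_j)$ in Eq.~\eqref{eq:Mr}. Note that $\Lambda(\omega_n)=V$ for $n\ne0$. By Eqs.~\eqref{eq:dual}, \eqref{eq:alias}, and~\eqref{eq:trace}, the squared norm of the change is at most a constant times
\[
\frac1V\sum_j\int\Lambda(\omega)\min\{1,|\omega|/B\}^4|\hat g(\omega\theta_j)|^2d\omega\lesssim B^{-2s}\|g\|_{H^s}^2 .
\]
The resulting operator has the kernel
\[
\frac1{2\pi}\int_0^{r/2}\omega\,\frac1{2V}\sum_{j=0}^{2V-1}e^{i\omega(z-z')\cdot\theta_j}\,d\omega,\qquad z,z'\in D .
\]
Put $t=\omega|z-z'|\le V$. By the Jacobi--Anger expansion, the average over $j$ differs from the Bessel function $J_0(t)$ by at most $2\sum_{n\ge1}|J_{2nV}(t)|$. This is $O((e/4)^{2V})$, because $|J_k(t)|\le(et/2k)^k$. With $J_0(t)$ in place of the average, the kernel is that of the Fourier projection onto $|\xi|\le r/2$, whose error is $O(r^{-s}\|g\|_{H^s})$. The difference of the two kernels contributes $O(V^2(e/4)^{2V}\|g\|)=O(V^{-2}\|g\|)$.
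\end{proof}

\paragraph{Representing smooth images.}
For each real $g\in H^{\beta/2}$ there is a centered real random variable $Z_g$ with
\begin{equation}
\E[Z_gU(z)]=g(z)\ \text{ for all }z,\qquad \E Z_g^2\lesssim\|g\|_{H^{\beta/2}}^2 .
\label{eq:rep}
\end{equation}
Indeed, $e^{-iz\cdot\xi}\mapsto U(z)$ extends to an isometry on $L^2(S\,d\xi/4\pi^2)$, and we take the real part of the image of $\hat g/S$. Point values of $g$ are defined because $\beta>2$.

Let $x=\A y$, $\Sigma=\E xx^\top$, and $\mu_r=r^{-1-\beta}$. For a nonnegative random variable $X$, write $X\lesssim_* b$ if $(\E X^q)^{1/q}\le C'_qb$ for every $q\ge1$.

\begin{lemma}[Residual and leverage]
\label{lem:random}
For $1\le r\le V$, the residual $\delta_r=y-\M_rx$ and the data satisfy
\begin{gather}
\|\delta_r\|\lesssim_*r^{1-\beta/2},\label{eq:res}\\
\E\langle\delta_r,v\rangle^2\lesssim r^{-\beta}\|v\|^2\quad\text{for all }v\in L^2(D),\label{eq:rescov}\\
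\|(\Sigma+\mu_r)^{-1/2}x\|\lesssim_*r .\label{eq:lev}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Psi$ be convolution with $r^2\varphi(r\,\cdot)$, where $\varphi\in C_c^\infty(D)$ is an even probability density. Write
\[
y=\chi(1+g_r)+y',\qquad g_r=\chi_1\,(2\Psi-\Psi^2)U,\qquad y'=\chi\,(I-\Psi)^2U .
\]
By stationarity, Assumption~\ref{ass:mom} also holds on $D_2$. The function $(I-\Psi)U$ is an average of increments of length at most $1/r$. Derivatives of the kernel of $2\Psi-\Psi^2$ have integral zero, so they too act only on increments, of length at most $2/r$. Minkowski's inequality and interpolation give
\[
\|(I-\Psi)U\|_{L^2(D_2)}\lesssim_*r^{-\gamma},\qquad \|g_r\|_{H^s}\lesssim_*r^{s-\gamma}\quad(1\le s\le2).
\]
Next, $\langle y',v\rangle=\langle(I-\Psi)U,(I-\Psi)(\chi v)\rangle$. The second factor is supported in $D_2$ and has $L^2$ norm $O(r^{-s}\|v\|_{H^s})$ for $s\in\{0,1/2\}$. Hence $\|y'\|\lesssim_*r^{-\gamma}$ and $\|y'\|_{H^{-1/2}}\lesssim_*r^{-\gamma-1/2}$.

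For Eq.~\eqref{eq:res}, apply Lemma~\ref{lem:band} to $\chi(1+g_r)$ with $s=2$ and to $y'$ with $s=0$.

For Eq.~\eqref{eq:rescov}, let $v'=\chi\,(I-\M_r\A)^\top v$. Lemma~\ref{lem:band} gives $\|v'\|_{H^{-\beta/2}}\lesssim r^{-\beta/2}\|v\|$ by duality, and
\[
\E\langle\delta_r,v\rangle^2=\E\langle1+U,v'\rangle^2=\langle\chi_1,v'\rangle^2+\frac1{4\pi^2}\int S\,|\widehat{v'}|^2\lesssim\|v'\|_{H^{-\beta/2}}^2 .
\]

For Eq.~\eqref{eq:lev}, Cauchy--Schwarz shows that $\|(\Sigma+\mu_r)^{-1/2}\E[Zx]\|^2\le\E Z^2$ for any square-integrable $Z$. Eq.~\eqref{eq:rep} gives $\E[(1+Z_g)x]=\A(\chi(1+g))$. Thus every deterministic $g$ satisfies
\[
\|(\Sigma+\mu_r)^{-1/2}\A(\chi(1+g))\|\lesssim1+\|g\|_{H^{\beta/2}} .
\]
Apply this to each realization of $g_r$, and use $\|g_r\|_{H^{\beta/2}}\lesssim_*r$. For the remaining part, Eq.~\eqref{eq:A} and $r\le V$ give $\mu_r^{-1/2}\|\A y'\|\lesssim_*r^{(1+\beta)/2}r^{-\gamma-1/2}=r$.
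\end{proof}

\paragraph{Passing through the ReLU.}
For a linear map $\M$, fix measurable representatives of its columns and define the pointwise worst-case error
\[
\nu_\M(z)=\sup\bigl\{|\M\A g(z)-g(z)|:\ \operatorname{supp}g\subset D_{1/2},\ \|g\|_{H^{\beta/2}}\le1\bigr\}.
\]

\begin{lemma}[Lower bounds from test images]
\label{lem:relu}
Every $\M$ satisfies $\risk(\M)\gtrsim\int_{D_{1/2}}\min\{1,\nu_\M(z)^2\}\,dz$.
\end{lemma}

\begin{proof}
Fix $z\in D_{1/2}$. Put $d=\M\A\chi(z)-1$ and $\Delta=\M\A(\chi U)(z)-U(z)$. The error of the network at $z$ is $\max\{d+\Delta,-y(z)\}$. Replacing $U$ by $-U$ preserves the law and changes the sign of $\Delta$. In both cases $y(z)\ge1/2$.

If $d\le-1/2$, one of the two errors is at most $-1/2$, so their mean square is at least $1/8$. If $d>-1/2$, one error equals $d+|\Delta|$ and the other is at most $d$, so their mean square is at least $\Delta^2/4$. The expected squared error at $z$ is therefore at least $\min\{1/8,\E\Delta^2/4\}$. For $g$ supported in $D_{1/2}$, Eq.~\eqref{eq:rep} gives $\E[Z_g\Delta]=\M\A g(z)-g(z)$. Hence $\E\Delta^2\gtrsim\nu_\M(z)^2$.
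\end{proof}

\section{Proof of Theorem~\ref{thm:fc}}
\label{app:fc}

\paragraph{Notation.}
Set $R=\min\{\sqrt N,V\}$, $\mu=\mu_R$, and $G=(\widehat\Sigma+\mu)^{-1/2}\Sigma(\widehat\Sigma+\mu)^{-1/2}$. Large eigenvalues of $G$ correspond to directions that the training set covers badly. We use the following inequality \cite[Lemmas 3.4 and 6.7]{Tropp}. If $Y_i\preceq I$ are independent, centered, bounded symmetric matrices and $t>0$, then
\begin{equation}
\E\tr\exp\Bigl(t\sum_iY_i\Bigr)\le\tr\exp\Bigl((e^t-1-t)\sum_i\E Y_i^2\Bigr).
\label{eq:tropp}
\end{equation}

\begin{lemma}[Few directions are badly sampled]
\label{lem:G}
We have $\E\tr G+\E\|G\|_F^2\lesssim R^2$.
\end{lemma}

\begin{proof}
Let $n(Y,u)$ denote the number of eigenvalues of $Y$ above $u$. We first show that
\begin{equation}
\E\,n(G,2\mu_r/\mu)\lesssim r^2(r/R)^8\qquad(1\le r\le R).
\label{eq:count}
\end{equation}
Put $v_i=(\Sigma+\mu_r)^{-1/2}x_i$, $\tau=rR$, and $\bar v_i=v_i\mathbf 1_{\{\|v_i\|^2\le\tau\}}$. Let $\Sigma'=\E v_iv_i^\top$ and $\bar\Sigma=\E\bar v_i\bar v_i^\top$, so that $0\preceq\bar\Sigma\preceq\Sigma'\preceq I$. By Eq.~\eqref{eq:lev}, $\tr\Sigma'\lesssim r^2$ and
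\[
n(\Sigma'-\bar\Sigma,1/4)\le4\tr(\Sigma'-\bar\Sigma)\le4\tau^{-8}\,\E\|v_1\|^{18}\lesssim r^2(r/R)^8 .
\]
Let $Y=\sum_i(\bar\Sigma-\bar v_i\bar v_i^\top)$. Each summand is centered, is at most $I$, and has second moment at most $\tau\bar\Sigma$. Take $t=1/(8\tau)\le1$, so that $e^t-1-t\le t^2$, and put $u=N/\tau\ge R/r\ge1$. Eq.~\eqref{eq:tropp} and convexity give
\[
\E\tr(e^{tY}-I-tY)\le\tr\bigl(e^{u\bar\Sigma/64}-I\bigr)\le e^{u/64}\tr\bar\Sigma .
\]
The function $e^s-1-s$ is nonnegative, and it increases for $s>0$. Hence
\[
\E\,n(Y,N/4)\le\frac{e^{u/64}\tr\bar\Sigma}{e^{u/32}-1-u/32}\lesssim r^2e^{-u/64}\lesssim r^2(r/R)^8 .
\]
Now $\Sigma'-\frac1N\sum_iv_iv_i^\top\preceq(\Sigma'-\bar\Sigma)+Y/N$. Undoing the normalization, we obtain a subspace of expected codimension $O(r^2(r/R)^8)$ on which $\Sigma-\widehat\Sigma\le(\Sigma+\mu_r)/2$ as quadratic forms. On that subspace,
\[
\Sigma\le2\widehat\Sigma+\mu_r\le2(\mu_r/\mu)(\widehat\Sigma+\mu).
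\]
The min--max principle gives Eq.~\eqref{eq:count}.

Use $r=2^{-k}R$ for $0\le k\le k_0=\lfloor\log_2R\rfloor$. The corresponding thresholds are $u_k=2\cdot2^{(1+\beta)k}$, and $\|G\|\le\|\Sigma\|/\mu\lesssim u_{k_0}$. The expected sum of squares of the eigenvalues above $2$ is thus at most a constant times
\[
\sum_{k\le k_0}u_k^2\,\E\,n(G,u_k)\lesssim R^2\sum_{k\ge0}2^{(2\beta-8)k}\lesssim R^2 .
\]
For the other eigenvalues, use $\lambda_i(G)\le\lambda_i(\Sigma)/\mu$. Their sum is at most
\[
\sum_i\min\{2,\lambda_i(\Sigma)/\mu\}\le3\tr\bigl(\Sigma(\Sigma+\mu)^{-1}\bigr)\lesssim R^2
\]
by Eq.~\eqref{eq:lev}. The last two displays bound both $\E\tr G$ and $\E\|G\|_F^2$.
\end{proof}

\paragraph{Upper bounds.}
Since $y\ge0$, the ReLU cannot increase the error. Eq.~\eqref{eq:res} thus gives $\risk(\M_V)\lesssim V^{2-\beta}$, the upper bound in (b).

For (a), let $(x,y)$ be an independent test pair. Write $y=\M_Rx+\delta$ and $y_i=\M_Rx_i+\delta^{(i)}$. Substitution into Eq.~\eqref{eq:ridge} yields
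\[
\widehat\M_\mu x-y=-\mu\,\M_R(\widehat\Sigma+\mu)^{-1}x+\sum_ic_i\delta^{(i)}-\delta,\qquad c_i=\tfrac1Nx_i^\top(\widehat\Sigma+\mu)^{-1}x .
\]
The first term has expected squared norm at most $\|\M_R\|^2\mu\,\E\tr G\lesssim R^{2-\beta}$, by Lemmas~\ref{lem:band} and~\ref{lem:G}. The third term obeys the same bound by Eq.~\eqref{eq:res}.

For the second term, let $\Gamma$ be the Gram matrix of the $\delta^{(i)}$. Let $F$ have the columns $N^{-1/2}(\widehat\Sigma+\mu)^{-1/2}x_i$, so that $\|F\|\le1$. Given the training set, the expected squared norm of the second term is
\[
N^{-1}\tr(\Gamma F^\top GF)\le N^{-1}\|\Gamma\|_F\|G\|_F .
\]
By Eqs.~\eqref{eq:res} and~\eqref{eq:rescov}, independence, and $N\ge R^2$,
\[
N^{-2}\,\E\|\Gamma\|_F^2\le N^{-1}\E\|\delta\|^4+\E\langle\delta^{(1)},\delta\rangle^2\lesssim N^{-1}R^{4-2\beta}+R^{-\beta}R^{2-\beta}\lesssim R^{2-2\beta}.
\]
Cauchy--Schwarz and Lemma~\ref{lem:G} bound this term by $O(R^{1-\beta}R)$. Altogether, $\E\risk(\widehat\M_\mu)\lesssim R^{2-\beta}\asymp N^{1-\beta/2}+V^{2-\beta}$.

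\paragraph{Lower bound from invisible images.}
We construct an image with zero projections and a high peak. Let $n=4V$, $m=2n+4$, and $b=1/(16m)$. The B-spline $\phi$ with $\hat\phi(\xi)=\sinc^m(b\xi_1)\sinc^m(b\xi_2)$ is supported in $[-1/16,1/16]^2$. Consider the functions $g=p(\partial)\phi$, where $p$ is a real polynomial of degree at most $n$ in each variable. The equation $P_jg=0$ means that $p(t\theta_j)\equiv0$, which imposes at most $2n+1$ linear conditions. The functions with all $V$ projections zero therefore form a space $\mathcal N$ of dimension at least $(n+1)^2-V(2n+1)\ge8V^2$.

These functions obey a Bernstein inequality. For a univariate complex polynomial $q$ of degree at most $n$, expansion in Legendre polynomials gives $|q(u)|\le(n+1)(2|u|)^n\|q\|_{L^2[-1,1]}$ for $|u|\ge1$. Hence
\[
u^2|q(u)\sinc^mu|\le(n+1)\,4^{-n}u^{-2}\|q\|_{L^2[-1,1]}\qquad(|u|\ge8).
\]
On $[-1,1]$ we have $\sinc^mu\ge2^{-n-2}$, because $\sin^21>1/2$. Splitting the integral at $|u|=8$ gives $\int u^4|q\sinc^m|^2\lesssim\int|q\sinc^m|^2$, uniformly in $n$. Applying this in each variable yields $\|g\|_{H^2}\lesssim V^2\|g\|$, and so $\|g\|_{H^{\beta/2}}\lesssim V^{\beta/2}\|g\|$.

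Let $(g_k)$ be an $L^2$-orthonormal basis of $\mathcal N$. The function $\sum_kg_k^2$ has integral at least $8V^2$ and its support has area less than one. It therefore exceeds $V^2$ at some point $z_0$. Normalizing $\sum_kg_k(z_0)g_k$ gives $g\in\mathcal N$ with $\|g\|=1$ and $g(z_0)\ge V$. For $z\in D_{1/4}$, the translate $g(\cdot-z+z_0)$ is supported in $D_{1/2}$ and still has zero projections. Thus $\nu_\M(z)\gtrsim V^{1-\beta/2}$ on $D_{1/4}$ for every $\M$. Lemma~\ref{lem:relu} completes the proof of (b).

\paragraph{Lower bound from rank.}
We claim that every $\M$ of rank at most $N$ satisfies
\begin{equation}
\int_{D_{1/2}}\min\{1,\nu_\M^2\}\gtrsim N^{1-\beta/2}.
\label{eq:rank}
\end{equation}
Now let $n=\lceil2\sqrt N\rceil$ and $b=1/(8n)$. For $t\in[0,b)^2$, consider the points $z_k=t+bk$ with $k\in\{0,\dots,n-1\}^2$. Fix $\phi\in C_c^\infty(D_{1/2})$ with $\phi(0)=1$, and put $g_k=\phi((\cdot-z_k)/b)$. These bumps have disjoint supports in $D_{1/2}$. Interpolation between $L^2$ and $H^2$ gives $\|\sum_kc_kg_k\|_{H^{\beta/2}}^2\lesssim b^{2-\beta}\sum_kc_k^2$.

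For almost every $t$, the vectors $(\M\A g_l(z_k))_l$ span a subspace $\mathcal E\subset\mathbb R^{n^2}$ of dimension at most $N$. Since $(g_l(z_k))_l$ is the coordinate vector $e_k$,
\[
\nu_\M(z_k)^2\gtrsim b^{\beta-2}\operatorname{dist}(e_k,\mathcal E)^2 .
\]
The squared lengths of the projections of the $e_k$ onto $\mathcal E$ sum to at most $N\le n^2/4$. At least half of the $e_k$ therefore have squared distance at least $1/2$. Integrating over $t$ proves Eq.~\eqref{eq:rank}.

\paragraph{Arbitrary training algorithms.}
Draw $O$ from Haar measure, independently of the images. Let $\Pi$ be the orthogonal projection onto the span of $x_1,\dots,x_N$, and let $J=2\Pi-I$. Given the images, $OJ$ is again Haar distributed, and $OJx_i=Ox_i$. Hence $\widehat\M O$ and $\widehat\M OJ$ have the same law. Their average $\widehat\M O\Pi$ has rank at most $N$. The quantity $\nu_\M(z)$ is convex in $\M$, so
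\[
\min\{1,\nu_{\widehat\M O\Pi}^2\}\le\min\{1,\nu_{\widehat\M O}^2\}+\min\{1,\nu_{\widehat\M OJ}^2\}.
\]
Eq.~\eqref{eq:rank} and Lemma~\ref{lem:relu} give $\E\risk(\widehat\M O)\gtrsim N^{1-\beta/2}$. Together with (b), this proves (c). The risk of ridge regression does not depend on $O$, so (c) also gives the lower bound in (a). \qed

\section{Proof of Theorem~\ref{thm:ko}}
\label{app:ko}

\paragraph{Upper bound.}
The choice $\W=0$ has risk $O(1)$. For $\W=I$, the map $\A^\top\K$ has the form of Eq.~\eqref{eq:Mr} with the piecewise constant profiles $q_j=\sum_{k\in\mathbb Z}(K*x_j)_k\mathbf 1_{I_k}$, where the grid of bins is extended to the whole line. Their transforms are
\[
\hat q_j(\omega)=\frac{|\omega|}{2\pi}\,|\sinc(\omega/B)|\,\sinc(\omega/B)\,\hat x_j(\omega).
\]
We have $\E|\hat y|^2=|\hat\chi|^2+(2\pi)^{-2}S*|\hat\chi|^2\lesssim\langle\cdot\rangle^{-\beta}$. Eq.~\eqref{eq:alias} then gives $\E|\hat x_j(\omega)|^2\lesssim\langle\omega\rangle^{-\beta}$ for $|\omega|\le\pi B/2$.

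Apply Eq.~\eqref{eq:dual} to $(\A^\top\K-\M_V)x$, and split the frequencies at $V/2$ and $\pi B/2$. In the last range, use the periodicity of $|\hat x_j|$ and $|\sinc(\omega_n/B)|\le|\omega|/|\omega_n|$. This gives
\[
\E\|(\A^\top\K-\M_V)x\|^2\lesssim\int_0^{V/2}\frac{\omega^5}{B^4}\langle\omega\rangle^{-\beta}d\omega+\frac1V\int_{V/2}^{\pi B/2}\omega^{2-\beta}d\omega+\frac1V\sum_{n\ne0}\int_{|\omega|\le\pi B/2}\frac{\omega^4}{\omega_n^2}\langle\omega\rangle^{-\beta}d\omega .
\]
The three terms are $O(V^{2-\beta})$, $O(\Phi)$, and $O(B^{3-\beta}/V)$, and each of these is $O(\Phi)$. Adding Eq.~\eqref{eq:res} with $r=V$ proves $\risk(\A^\top\K)\lesssim\Phi$.

\paragraph{Setup for the lower bound.}
If $\beta>3$ or $B/V$ is bounded, the lower bound follows from Theorem~\ref{thm:fc}(b). We may therefore assume that $\beta\le3$ and that $B/V$ exceeds a large constant. Fix weights with $|w_{jk}|\le\ell$. Write $T=\A^\top\K\W\A$ and $\nu=\nu_{\A^\top\K\W}$. Let $w_j$ be the step function equal to $w_{jk}$ on $I_k$ and zero outside $[-1,1)$.

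Fix a point $z$ and put $t_j=z\cdot\theta_j$. Suppose that each $P_jg$ vanishes within distance $4h$ of $t_j$. Since $K_n/h=-1/(2\pi^2(n^2h^2-h^2/4))$,
\begin{equation}
Tg(z)=-\frac1{2\pi V}\sum_j\int w_j(t_j+s)\,P_jg(t_j+s)\,\frac{1+O(h/|s|)}{s^2}\,ds .
\label{eq:kernel}
\end{equation}
Set $a=1/32$. Choose a smooth even $p\ge0$, supported in $\{a\le|s|\le2a\}$, such that $\psi(s)=p(s)/s^2$ has integral one.

\paragraph{The weights cannot be small on average.}
By Abel inversion, the radial function
\[
g_0(z)=-\frac1\pi\int_{|z|}^\infty\frac{p'(s)}{\sqrt{s^2-|z|^2}}\,ds
\]
is smooth, is supported in $\overline{D_{2a}}$, and has $P_jg_0=p$ for all $j$. Integration by parts gives $g_0(0)=-1/(2\pi)$. For $z_0\in D_a$, put $\psi_j=\psi(\cdot-z_0\cdot\theta_j)$. Testing with $g_0(\cdot-z_0)$ in Eq.~\eqref{eq:kernel} gives
\[
\Bigl|1-\frac1V\sum_j\int w_j\psi_j\Bigr|\lesssim\nu(z_0)+h .
\]
If $\nu$ exceeds a suitable small constant throughout $D_a$, Lemma~\ref{lem:relu} gives risk $\gtrsim1$ and we are done. Otherwise we fix $z_0\in D_a$ with
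\begin{equation}
\frac1V\sum_j\int w_j\psi_j\ge\frac12 .
\label{eq:mass}
\end{equation}

\paragraph{Response to one needle.}
Let $\eta\le a/8$ be a small constant, chosen below. Let $\mathcal S$ be the set of powers of $4$ in $[V/\eta,\eta B]$. Fix $\phi\in C_c^\infty((1/8,1/4))$ with integral one. For $z\in D_{4a}$ and $\rho\in\mathcal S$, define a needle and a smoothed weight by
\[
g_{j\rho}(z+s\theta_j+t\theta_j^\perp)=p(\rho s)\phi(t),\qquad w_{j\rho}(t)=\int w_j(t+s)\,\rho\psi(\rho s)\,ds .
\]
The needle is supported in $D_{1/2}$ and vanishes at $z$. Since $P_jg_{j\rho}(t_j+s)=p(\rho s)$, view $j$ contributes $-\frac{\rho}{2\pi V}(w_{j\rho}(t_j)+O(h\rho))$ to Eq.~\eqref{eq:kernel}.

For $i\ne j$, let $\alpha_{ij}=|\sin(\pi(i-j)/V)|\ge2/V$. Every $z'$ in the support of $g_{j\rho}$ satisfies
\begin{equation}
|(z'-z)\cdot\theta_i|\ge\frac{\alpha_{ij}}8-\frac{2a}\rho\ge\frac{\alpha_{ij}}{16}\ge\frac1{8V}\ge4h .
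\label{eq:sep}
\end{equation}
Also $\|P_ig_{j\rho}\|_{L^1}\lesssim1/\rho$ and $\sum_{i\ne j}\alpha_{ij}^{-2}\lesssim V^2$. The other views therefore contribute $O(V/\rho)=O(\eta^2\rho/V)$ in total, and
\begin{equation}
Tg_{j\rho}(z)=-\frac\rho{2\pi V}\bigl(w_{j\rho}(z\cdot\theta_j)+O(\eta)\bigr).
\label{eq:needle}
\end{equation}
Here and below, the constants in $O(\eta)$ do not depend on $\eta$.

\paragraph{Adding the needles.}
For fixed $z$, the needles have disjoint supports. Within one view, the ranges $a/\rho\le|s|\le2a/\rho$ are disjoint. Across views, use Eq.~\eqref{eq:sep} and the fact that $|(z'-z)\cdot\theta_i|\le1/(16V)$ on every needle of view $i$. Consequently
\[
\Bigl\|\sum_{j,\rho}c_{j\rho}g_{j\rho}\Bigr\|_{H^s}^2\lesssim\sum_{j,\rho}c_{j\rho}^2\,\rho^{2s-1}
\]
for $s=0$ and $s=2$. Interpolating the linear map $c\mapsto\sum c_{j\rho}g_{j\rho}$ between the weighted sequence spaces extends this to $s=\beta/2$.

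Take $c_{j\rho}=\pm\rho^{2-\beta}$ with the sign of $w_{j\rho}(z\cdot\theta_j)$, and call the sum $g$. Define
\[
L=\sum_{\rho\in\mathcal S}\rho^{3-\beta},\qquad \bar w(z)=\frac1{LV}\sum_{j,\rho}\rho^{3-\beta}\,|w_{j\rho}(z\cdot\theta_j)| .
\]
Then $g(z)=0$ and $\|g\|_{H^{\beta/2}}^2\lesssim VL$. By Eq.~\eqref{eq:needle}, $|Tg(z)|\ge\frac L{2\pi}(\bar w(z)-O(\eta))$. Hence
\begin{equation}
\nu(z)\gtrsim\sqrt{L/V}\,\bigl(\bar w(z)-O(\eta)\bigr)\qquad(z\in D_{4a}).
\label{eq:nu}
\end{equation}

\paragraph{Integration over the image.}
The functions $\psi_j$ are supported in $[-3a,3a]$ and are uniformly bounded and Lipschitz. Chords of $D_{4a}$ within distance $3a$ of the origin have length $\gtrsim1$. Therefore
\[
\int_{D_{4a}}|w_{j\rho}(z\cdot\theta_j)|\,dz\gtrsim\int|w_{j\rho}|\,\psi_j\ge\int w_j\psi_j-O(1/\rho).
\]
Averaging over $j$ and $\rho$ and using Eq.~\eqref{eq:mass} gives $\int_{D_{4a}}\bar w\ge c_1$ for all small $\eta$, where $c_1>0$ does not depend on $\eta$. Since $0\le\bar w\le\ell$ and $D_{4a}$ has area less than one, we have $\bar w\ge c_1/2$ on a set of area at least $c_1/(2\ell)$.

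Fix $\eta$ so small that the $O(\eta)$ term in Eq.~\eqref{eq:nu} is at most $c_1/4$. Lemma~\ref{lem:relu} gives
\[
\risk(\A^\top\K\W)\gtrsim\min\{1,L/V\}.
\]
Once $B/V$ is large in terms of $\eta$, we have $L\asymp\log(B/V)$ for $\beta=3$ and $L\asymp B^{3-\beta}$ for $\beta<3$. Thus $L/V\asymp\Phi$. \qed

\section{Application to the Image Models}
\label{app:models}

We prove Proposition~\ref{prop:models}. Both fields are stationary and symmetric by construction.

\paragraph{Random ellipses.}
A point can be covered by ellipses from at most four cells, hence by at most $16$ ellipses. Thus $|U|\le1/2$. For $|v|\le1$, a bounded number of ellipses meet $D\cup(D+v)$, and each differs from its translate on an area $O(|v|)$. So $\|U(\cdot+v)-U\|^2\lesssim|v|$ for every realization. The same bound is trivial for $|v|>1$. This is Assumption~\ref{ass:mom} with $\gamma=1/2$.

The independent signs cancel all cross terms in the covariance. Hence $S(\xi)$ is a positive multiple of $\E|\widehat{\mathbf 1_E}(\xi)|^2$ for a single random ellipse $E$. If $E$ has semi-axes $a_1,a_2$ and makes the angle $\vartheta$ with $\xi$, then
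\[
|\widehat{\mathbf 1_E}(\xi)|=2\pi a_1a_2\,\frac{|J_1(t|\xi|)|}{t|\xi|},\qquad t=(a_1^2\cos^2\vartheta+a_2^2\sin^2\vartheta)^{1/2}\in[0.08,0.4].
\]
The variable $t$ has a density, so $S$ is everywhere positive. It is also continuous and radial. The expansion $J_1(u)^2=(1-\sin2u)/(\pi u)+O(u^{-2})$ and the Riemann--Lebesgue lemma show that $|\xi|^3S(\xi)$ has a positive limit at infinity. Therefore $S\asymp\langle\xi\rangle^{-3}$.

\paragraph{Textures.}
Let $k$ be the covariance function of $\zeta$. The covariance function of $U=\frac12\sin\zeta$ is
\[
\tfrac14e^{-k(0)}\sinh k=\tfrac14e^{-k(0)}\sum_{n\text{ odd}}k^n/n! .
\]
The transform of $k^n$ is a multiple of an $n$-fold convolution of $\langle\cdot\rangle^{-\beta}$. It is nonnegative and at most $C^nn^{1+\beta}\langle\xi\rangle^{-\beta}$, since one of $n$ frequencies summing to $\xi$ has length at least $|\xi|/n$. Summation gives $S\lesssim\langle\xi\rangle^{-\beta}$, and the term $n=1$ gives the reverse bound.

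Finally, $\E|\zeta(z+v)-\zeta(z)|^2\lesssim|v|^{\beta-2}$ for $2<\beta<4$. Gaussian moment bounds, the Lipschitz property of the sine, and Minkowski's inequality give Assumption~\ref{ass:mom}. \qed

\end{document}
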